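# The Computational Price of the Lipschitz Constraint in Invertible Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deep an invertible ResNet of polynomial size must be to compete with every efficient lossless compressor. Let the residual branches be $c$-Lipschitz and put $\kappa=(1+c)/(1-c)$. On uniformly dequantized data in dimension $d$, we show that $\frac32\log_\kappa d+O(\log\log d)$ blocks match any such compressor, and hence any efficient autoregressive model, within any fixed tolerance in bits per dimension.

The constant $3/2$ is optimal. There are binary sources, efficiently compressible to $o(d)$ bits, on which no efficient flow of any architecture beats raw storage unless its condition number is nearly $d^{3/2}$. This lower bound is unconditional relative to a random oracle, and holds for ordinary circuits under a cryptographic assumption. Since a constant number of blocks of unlimited size attains the entropy of the same sources, the ill-conditioning is forced by computation alone.

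## 1. Introduction

Behrmann et al. (2019) proposed invertible ResNets (i-ResNets) as a general-purpose alternative to specialized density models. Their only architectural requirement is that each residual branch be a contraction. This yields an inverse, a convergent series for the log-determinant, and stability bounds in both directions. They left two concerns open: the bias of their estimator and the Lipschitz constraint itself. Chen et al. (2019) removed the bias. We ask what the constraint costs. Can an i-ResNet of reasonable size match the likelihood of the best specialized model, and how much stability must it give up to do so?

Known limitations of bi-Lipschitz flows are geometric. They come from the topology of the support or from the separation of modes, and they apply to networks of any size. At a fixed tolerance in bits per dimension, however, geometry costs only a constant number of blocks (Section 2).

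We show that the picture changes for networks of polynomial size, and we locate the change exactly. A condition number of $d^{3/2}$, up to logarithmic factors, suffices to match every efficient compressor. With any smaller exponent, efficient flows can fail to compress at all. Thus i-ResNets attain the best exponent available to any flow architecture. If the dequantization noise is kept slightly away from the quantization boundaries, the exact exponent is $1/2$ instead.

## 2. Likelihood under a Lipschitz Constraint

Data are vectors $s\in[m]^d$, where $[m]=\{0,\dots,m-1\}$ and $m\ge2$. They are dequantized with independent noise $U$, uniform on $[-w/2,w/2]^d$, where $0<w\le1$. The usual choice is $w=1$ (Theis et al., 2016).

A *flow* is a bi-Lipschitz bijection $F$ of $\mathbb R^d$. With $\gamma$ the standard Gaussian density, its density, loss and condition number are
$$q_F=\gamma(F)\,|\det J_F|,\qquad \ell_F(s)=\mathrm{KL}(s+U\,\|\,q_F),\qquad \operatorname{cond}(F)=\operatorname{Lip}(F)\operatorname{Lip}(F^{-1}).$$
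By Jensen's inequality, $\ell_F(s)$ is at least the negative log-probability of the unit cell around $s$. For $w=1$, the quantity $\ell_F/(d\ln2)$ is the usual bits per dimension. Entropies are in nats, and $|\cdot|$ is the Euclidean norm of a vector.

An *i-ResNet of depth $T$* is a map
$$F=\lambda\,(I+g_T)\circ\dots\circ(I+g_1),\qquad \lambda>0,\quad \operatorname{Lip}(g_t)\le c<1 .$$
A scalar can be moved through a block without changing the Lipschitz constant of its branch, so depths add under composition. Lemma 2 of Behrmann et al. (2019) gives
$$\operatorname{cond}(F)\le\kappa^T,\qquad \kappa=\frac{1+c}{1-c}.\tag{1}$$
The i-ResNet has *polynomial size* if $\lambda$ is rational, the $g_t$ are ReLU networks with rational weights, and the whole description has $\operatorname{poly}(d)$ bits. Throughout, $m$, the rational numbers $c,w$, and a tolerance $\epsilon>0$ are fixed. Implied constants may depend on them.

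**Lemma 1 (Monotone Maps as i-ResNets).** *Let $\Psi:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $J_\Psi$ symmetric and $aI\preceq J_\Psi\preceq a\kappa^TI$ almost everywhere, where $a>0$ and $T\ge1$. Then $\Psi$ is an i-ResNet of depth $T$. Its size is polynomial if $T=O(\log d)$ and $\Psi$ acts coordinatewise with $O(1)$ linear pieces per coordinate, these pieces and $a$ being rational of polynomial bit length.*

Our baseline is a short consequence of the contraction theorem of Caffarelli (2000).

**Proposition 2 (Constant Depth at Unlimited Size).** *There is a $T$, independent of $d$, such that every random $S\in[m]^d$ admits an i-ResNet of depth $T$ with ReLU branches and $\mathbb E\,\ell_F(S)\le H(S)+\epsilon d$.*

All proofs are in Appendix A.

## 3. Generative Modelling at Polynomial Size

Set
$$\beta=\begin{cases}3/2,&w=1,\\ 1/2,&w<1.\end{cases}$$

### 3.1. Matching Any Compressor

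A *compressor* is a pair of polynomial-size Boolean circuits with $\mathrm{Dec}(\mathrm{Enc}(s))=s$ for all $s\in[m]^d$. The string $\mathrm{Enc}(s)$ has a variable length $\operatorname{len}(s)$. Arithmetic coding turns an autoregressive model $P$ with efficiently computable conditionals into a compressor with $\operatorname{len}(s)\le-\log_2P(s)+O(1)$.

**Theorem 3 (Sufficient Depth).** *For every compressor and all large $d$, there is a polynomial-size i-ResNet $F$ on $\mathbb R^d$ of depth $\beta\log_\kappa d+O(\log\log d)$ such that*
$$\ell_F(s)\le\operatorname{len}(s)\ln2+\epsilon d\qquad\text{for every }s\in[m]^d.\tag{2}$$
*In particular, $\operatorname{cond}(F)\le d^{\beta}(\log d)^{O(1)}$.*

No dimensions are added. The network first opens gaps between the quantization cells, which costs a factor of about $d$ in the condition number when $w=1$. It then writes a hierarchy of checksums into the low-order digits and magnifies them, which costs about $\sqrt d$.

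After this, the cells lie in a ball of radius about $\sqrt d$, and each can be identified efficiently from any point within distance about $\sqrt d$ of it. A branch can therefore run the entire compressor and still be a contraction. Moving the cells to their compressed positions and inflating them takes only $O(\log\log d)$ further blocks.

### 3.2. A Source that Forces Ill-Conditioning

Call a sequence of flows *efficient* if polynomial-size circuits compute $\operatorname{Lip}(F^{-1})F(x)$ to Euclidean error $1$, for all $x\in[-1,2]^d$ with $d$ binary digits after the point. This includes polynomial-size i-ResNets. Neither the inverse nor the determinant has to be computable.

Fix an integer $\nu\ge3$, and let $d=n^\nu$, $d'=d-d/n$ and $G:\{0,1\}^n\to\{0,1\}^{d'}$. Draw $R\in\{0,1\}^{d/n}$ uniformly and cut it into $n$ equal groups. The *key* $\pi(R)\in\{0,1\}^n$ lists their parities. Our source is
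$$S_G=\big(R,\;G(\pi(R))\big)\in\{0,1\}^d .$$
Given $G$, it has an exact efficient autoregressive model. It also has a compressor using $d/n+1$ bits: a flag followed by $R$, with all other strings stored raw.

An *entropy oracle* takes a Boolean circuit and returns, within additive error $1$, the entropy of its output on uniform input.

**Assumption 4.** *At least one of the following holds.*

*(a) For some entropy oracle, there is a polynomial-time function that is one-way against polynomial-size circuits with access to that oracle.*

*(b) Super-bits exist, as conjectured by Rudich (1997).*

Under (a), the black-box construction of Håstad et al. (1999) gives generators of any polynomial stretch that fool such circuits. Under (b), there are polynomial-size generators of any polynomial stretch with
$$\Pr_y[D(y)=1]-\Pr_k[D(G(k))=1]\le o(1)$$
for all polynomial-size nondeterministic circuits $D$ (Rudich, 1997; see Tzameret & Zhang, 2023). We use only these consequences. Both alternatives go beyond the bare existence of one-way functions. See Bitansky et al. (2017) for oracle evidence related to (a).

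**Theorem 5 (Necessary Conditioning).** *Let $0<\alpha<1/2$ and $\nu\ge4/\alpha$.*

*(i) Under Assumption 4 there is a polynomial-size $G$ such that every efficient sequence of flows with $\operatorname{cond}(F)\le d^{\beta-\alpha}$ satisfies*
$$\mathbb E\,\ell_F(S_G)\ge(\ln2-o(1))\,d .$$

*(ii) Without any assumption, let $G$ be a uniformly random function, and fix a polynomial size bound and $\epsilon>0$. With probability $1-o(1)$ over $G$, every flow with $\operatorname{cond}(F)\le d^{\beta-\alpha}$ that is evaluated by a circuit of that size with $G$-gates satisfies $\mathbb E\,\ell_F(S_G)\ge(\ln2-\epsilon)d$. The circuit may depend arbitrarily on $G$.*

The idea is that a tiny perturbation erases the key. A well-conditioned flow that expands volume around the data must still do so, at a coarse resolution, after this perturbation. It cannot expand volume around most strings, because there is not enough room. The entropy of its rounded output therefore distinguishes $G(k)$ from a random string.

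### 3.3. The Threshold

Combining the two theorems with (1) gives the exact exponent.

**Corollary 6 (Sharp Threshold).** *Under Assumption 4, $\beta$ is the least $b$ such that (2) can be achieved, for every compressor and every fixed $\epsilon$, by efficient flows with condition number at most $d^{b+o(1)}$. It is also the least $b$ for which polynomial-size i-ResNets of depth $(b+o(1))\log_\kappa d$ suffice.*

| Setting | Depth | Condition number |
|---|---|---|
| Unlimited size | $O(1)$ | $O(1)$ |
| Polynomial size, $w<1$ | $(\frac12+o(1))\log_\kappa d$ | $d^{1/2+o(1)}$ |
| Polynomial size, $w=1$ | $(\frac32+o(1))\log_\kappa d$ | $d^{3/2+o(1)}$ |

*Table 1. Worst-case cost of matching a compressor at a small fixed tolerance per dimension.*

The construction calls $\mathrm{Enc}$ and $\mathrm{Dec}$ only as subroutines. Hence the same threshold holds unconditionally for circuits with random $G$-gates.

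## 4. Related Work

### 4.1. Expressivity and Conditioning of Flows

Bartlett et al. (2018) factor smooth bi-Lipschitz maps into near-identity maps, and Zhang et al. (2020) study i-ResNets with padding. Iske & Schönlieb (2026) analyze approximation by bi-Lipschitz flows through diffusions. Koehler et al. (2021) highlight the ill-conditioning of universal coupling constructions and prove depth lower bounds by counting parameters. Lee et al. (2021) obtain well-conditioned couplings for padded log-concave targets.

Cornish et al. (2020), Verine et al. (2021) and Tam et al. (2026) derive lower bounds on Lipschitz constants from the geometry of the target. By Proposition 2, no argument that ignores size can prove Theorem 5.

### 4.2. Compression and Coding

Ho et al. (2019) turn flows into compressors, and Mazor et al. (2026) relate compression to autoregressive modelling. Theorem 3 goes from compressors to flows with the optimal conditioning exponent. Its checksum decoder adapts expander-based error reduction (Sipser & Spielman, 1996; Spielman, 1996). Extracting bits on several shifted grids is a device familiar from Chen et al. (2009).

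### 4.3. Computational Barriers to Robustness

The closest precedents for Theorem 5 are Bubeck et al. (2019) and Degwekar et al. (2019). They exhibit classification tasks where robust solutions exist but are computationally out of reach. From this line of work we take the idea of combining pseudorandomness with easily erased information.

For flows, a bound on $\operatorname{cond}(F)$ gives no continuity of the log-determinant, so the likelihood itself is not a robust test. Our entropy test supplies one. Part (ii) is in the auxiliary-input oracle model of Unruh (2007).

## 5. Other Applications

Theorem 5 does not depend on the architecture. Under Assumption 4 it has the following consequences.

- **Exploding inverses.** Behrmann et al. (2021) observed severe ill-conditioning in trained invertible networks. On $S_G$, every efficient coupling or autoregressive flow that beats raw storage by a fixed margin is polynomially ill-conditioned.
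- **Neural ODEs.** The flow of a field $v_t$ has condition number at most $\exp(2\int\operatorname{Lip}(v_t)\,dt)$. An efficient one achieving such a margin needs $\int\operatorname{Lip}(v_t)\,dt\ge\frac12(\beta-\alpha)\ln d$.
- **Dequantization.** Any fixed narrowing of the noise divides the required worst-case depth by three, asymptotically.

## 6. Conclusions

Polynomial-size i-ResNets can match every efficient compressor. Under Assumption 4, no flow architecture does so with a smaller conditioning exponent.

The results have limits. They are asymptotic, worst-case statements about representation, and do not address training or natural images. Theorem 3 constrains each whole branch, which is less restrictive than normalizing each weight matrix. If unconstrained per-channel scalings are inserted between blocks, the lower bound on the condition number survives but no longer bounds the depth. It remains open whether plain one-way functions suffice for Theorem 5, and what the threshold is when the dequantization noise may depend on the data.

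## A. Additional Lemmas and Proofs

### A.1. Networks of Unlimited Size

**Proof (Lemma 1).** Put
$$\Psi_t=I+\frac{\kappa^t-1}{\kappa^T-1}(\Psi/a-I),$$
so that $\Psi_0=I$ and $\Psi_T=\Psi/a$. At almost every point, the Jacobians of all $\Psi_t$ are diagonal in one orthonormal basis, with entries $1-\xi+\kappa^t\xi$ for numbers $\xi\in[0,1]$ independent of $t$. Each $\Psi_t$ is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection.

The Jacobian of $\Psi_t\circ\Psi_{t-1}^{-1}$ is almost everywhere symmetric with spectrum in $[1,\kappa]$. Therefore $(1-c)\Psi_t\circ\Psi_{t-1}^{-1}-I$ is $c$-Lipschitz. Compose these maps and collect the scalars. In the coordinatewise case, each factor has $O(1)$ rational pieces per coordinate. ∎

**Proof (Proposition 2).** Let $p$ be the density of $S+U+\sigma N$, with $N$ standard Gaussian. Then $\nabla^2(-\ln p)\preceq\sigma^{-2}I$. Under this bound, Caffarelli's theorem states that the Brenier map $\Theta$ from $p$ to $\gamma$ satisfies $0\preceq J_\Theta\preceq\sigma^{-1}I$ (Valdimarsson, 2007; Chewi & Pooladian, 2022, Theorem 1 and Lemma 3). Also $\gamma(\Theta)\det J_\Theta=p$ almost everywhere (McCann, 1997).

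For $0<\delta\le1/2$, let $\Psi(x)=(1-\delta)\Theta(x)+\delta x/m$. On the data cube $|x|\le m\sqrt d$, so
$$|\Psi|^2\le|\Theta|^2+\delta d,\qquad \det J_\Psi\ge(1-\delta)^d\det J_\Theta .$$
Hence $q_\Psi\ge e^{-2\delta d}p$ there. Keeping only the component of $p$ that belongs to $s$ gives
$$\ell_\Psi(s)\le-\ln\Pr[S=s]+d\,\mathrm{KL}(U_1\,\|\,U_1+\sigma N_1)+2\delta d .$$
The one-dimensional divergence tends to zero with $\sigma$. Choose $\sigma,\delta$, independently of $d$, so that the excess is at most $\epsilon d/2$. The spectrum of $J_\Psi$ lies in $[\delta/m,\,1/\sigma+\delta/m]$.

Mollifying $\Psi$ preserves these bounds and, by dominated convergence, changes the loss arbitrarily little. Apply Lemma 1 with $c/2$ in place of $c$. Replace each smooth branch by its linear interpolant on a fine regular triangulation of a large box, precomposed with the projection onto that box. Values and Jacobians converge uniformly on the box, so the loss converges and the branches are eventually $c$-Lipschitz. They are ReLU networks, as is every continuous map with finitely many linear pieces (Arora et al., 2018). ∎

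### A.2. Residual Blocks that Decode

From now on $d$ is large and $L=\lceil\log_2d\rceil$. We say that $s$ is *decodable* from sets $D_s\subseteq\mathbb R^J$, where $J\subseteq\{1,\dots,d\}$, if one polynomial-size circuit with values in $[m]^d$ returns $s$ on every point of $D_s\cap d^{-1}\mathbb Z^J$, for every $s$.

ReLU networks compute minima and maxima, and simulate Boolean gates exactly on Boolean inputs. They also multiply a bit by a bounded real number, since $bt=\min(b,t)$ for $b\in\{0,1\}$ and $t\in[0,1]$.

**Lemma 7 (Lookup).** *Let $g_s:\mathbb R^J\to\mathbb R^d$ be $\lambda$-Lipschitz and vanish outside closed sets $D_s$. Let these sets and the values of the $g_s$ be polynomially bounded. Suppose that a polynomial-size ReLU network computes $g_s(x)$ from $x$ and the bits of $s$, and that $s$ is decodable from the closed $1/d$-neighbourhood of $D_s$ in the maximum norm. Then $g=\sum_sg_s$ is $\lambda$-Lipschitz and is a polynomial-size ReLU network.*

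**Proof.** Decodability makes the $D_s$ disjoint. A segment joining two of them contains a point outside all of them, where every $g_s$ vanishes. Splitting the segment there gives the Lipschitz bound. For any other pair of points, $g$ agrees at both with a single $g_s$.

For $j=0,\dots,d$, let $\Gamma_j$ be the grid $\frac1d(\mathbb Z+\frac j{d+1})$, truncated to a sufficiently large polynomial range. Put
$$\zeta=\frac1{8d(d+1)},\qquad r_j(x)=\min_i\operatorname{dist}(x_i,\Gamma_j).$$
Each coordinate is within $2\zeta$ of at most one grid, so $r_j(x)\ge2\zeta$ for some $j$.

When $r_j(x)\ge\zeta$, piecewise linear staircases compute exactly the bits of a point of $d^{-1}\mathbb Z^J$, which is within $1/d$ of $x$ in each coordinate if $x$ is in range. Decode this point to $\hat s$ and compute $N_j=g_{\hat s}(x)$. If $x\in D_s$, then $\hat s=s$. If $x$ lies in no $D_s$, then $N_j=0$. Thus $N_j=g(x)$ whenever $r_j(x)\ge\zeta$.

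Let $K$ bound all entries of $g$, and put $\omega_j=K(r_j-\zeta)_+/\zeta$. Then, entrywise and for every $x$,
$$g=\max_j\min\{(N_j)_+,\omega_j\}-\max_j\min\{(-N_j)_+,\omega_j\}.\qquad∎$$

**Lemma 8 (Moving Cells).** *Let $\|\cdot\|$ be a norm on $\mathbb R^J$, computed by a polynomial-size ReLU network, with $\|x\|_1/d\le\|x\|\le|x|$. Let $a(s),v(s)\in\mathbb R^d$ be efficiently computable, polynomially bounded dyadic vectors with $|v(s)|\le\bar v\le\operatorname{poly}(d)$. Suppose $s$ is decodable from the $\|\cdot\|$-ball of radius $3r$ around $a(s)_J$, where $r$ is a polynomially bounded positive integer.*

*Then there is a map that displaces no point by more than $\bar v$ and equals $x+v(s)$ whenever $|x-a(s)|\le r$. It is a polynomial-size i-ResNet*

1. *of depth one if $\bar v\le cr$;*
2. *of depth $O(\log(2+\bar v/r))$ if every $v(s)$ vanishes on $J$.*

**Proof.** Apply Lemma 7 to
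$$g_s(x)=v(s)\min\{1,(2-\|x_J-a(s)_J\|/r)_+\}.$$
The map is $I+g$, and $\operatorname{Lip}(g)\le\bar v/r$. This proves the first case.

In the second case, let the diagonal map $A$ fix the coordinates in $J$ and multiply the others by the largest power of two $\lambda\le\min(1,cr/\bar v)$. Then $I+g=A^{-1}\circ(I+\lambda g)\circ A$. Apply Lemma 1 to $A$ and $A^{-1}$. ∎

**Lemma 9 (Hierarchy of Checksums).** *There are a constant $\rho_0>0$, disjoint sets $I_0,\dots,I_{j^*}\subseteq\{1,\dots,d\}$ with $j^*\le L$, and checksums*
$$b_i(s)=\sum_{i'\in N(i)}s_{i'}\bmod m,\qquad i\in\textstyle\bigcup_jI_j,$$
*with two properties. Each index belongs to $O(L^2)$ of the sets $N(i)$. A polynomial-size circuit recovers $s$ from a copy with at most $\rho_0d/L$ errors, together with copies of the $b(s)_{I_j}$ having at most $\rho_0|I_j|$ errors each.*

**Proof.** Put $D=2L$ and, at level $j$, $K=2^j$. Take $D$ groups of $CK$ checks, where $C$ is a large constant. Join each of the $d$ variables to one uniformly random check in each group.

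Expose the $Dt$ edges of a set of $t\le3K$ variables one at a time. Each hits an already used check with probability at most $3/C$. The probability of at least $Dt/16$ repeats is at most
$$2^{Dt}(3/C)^{Dt/16}\le2^{-Dt}\le d^{-2t}.$$
By a union bound, we can fix a graph in which no such set has that many repeats. Then, for every set $A$ of at most $3K$ variables, at most $6KD/16$ of its edges end in checks with two or more neighbours in $A$.

Index the checks by a set $I_j$ of size $CD2^j$. Take $j^*$ maximal subject to $\sum_j|I_j|\le d$, so that $2^{j^*}=\Theta(d/L)$.

Suppose the current estimate of $s$ has error set $E$ with $|E|\le2K$, and at most $KD/16$ checks at this level are corrupted. Each check proposes, for each of its variables, the value that satisfies it given the current values of the others. All variables simultaneously adopt their most frequent proposal.

Fewer than $K$ errors remain. Otherwise, choose a set $E'$ of $K$ wrong variables and put $A=E\cup E'$. Together they received at least $KD/2$ wrong proposals. Each came from a check with at least two neighbours in $A$, or from a corrupted check with exactly one. There are at most $7KD/16$ such edges, a contradiction.

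Running the levels from $j^*$ down to $0$ removes all errors when $\rho_0$ is small enough. ∎

### A.3. The Upper Bound

We use the fact that, at every rate below one, there are binary codes correcting a constant fraction of errors with polynomial-time encoding and decoding (Forney, 1966; Zyablov, 1971). By padding, this has the following consequence for fixed $B$ and $\delta>0$. Messages of any given length $k\le Bd$ can be encoded in $k+\lceil\delta d\rceil$ bits so that $\Omega(d)$ errors are efficiently corrected. We call this *protecting* the message.

**Proof (Theorem 3).** Fix a positive rational $\delta\le\min(1/4,\epsilon/6)$. Choose powers of two $\theta=\Theta(L^{-2})$ and $\eta=\Theta(L^{-3})$. Put
$$w'=\min\{w,\,1-1/(dL^2)\},\qquad Q=[-w'/2,w'/2]^d .$$
We say that *the cells are at* $a(s)$ if the map built so far sends $s+u$ to $a(s)+\eta u$ for all $s$ and all $u\in Q$. Square roots that occur as weights are rounded up to integers, which affects only constants.

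**Step 1: separating the cells.** In each coordinate, send $k+u$ to $k+\eta u$ for $k\in[m]$ and $|u|\le w'/2$. Interpolate linearly between these intervals and use slope one outside. All slopes lie in $[\eta,1/(1-w')]$. By Lemma 1, this takes $(\beta-\frac12)\log_\kappa d+O(\log L)$ blocks. The cells are at $s$.

**Step 2: writing the checksums.** Take $b$ from Lemma 9, with $b_i=0$ outside $\bigcup_j I_j$. Let $\omega(t)=\min\{1,(2-8\operatorname{dist}(t,[m]))_+\}$ and
$$\tilde b_i(x)=\min\Big\{b_i(\operatorname{round}(x)),\ m\min_{i'\in N(i)}\omega(x_{i'})\Big\},$$
where rounding is to $[m]^d$. For unused or empty checks, set $\tilde b_i=0$.

The function $\tilde b_i$ vanishes near every discontinuity of the rounding on $N(i)$. It is therefore $8m$-Lipschitz in the maximum norm on $N(i)$. Each index occurs in $O(L^2)$ checks, so summing squares gives $\operatorname{Lip}(\tilde b)=O(L)$.

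To compute $\tilde b$ by a ReLU network, replace rounding by a piecewise linear function that agrees with it where $\omega>0$. Replace reduction modulo $m$ by its nonnegative linear interpolant. Thus $I+\theta\tilde b$ is a single admissible block. The cells are at $s+\theta b(s)$.

**Step 3: magnifying the checksums.** Let $A_j=\lceil\sqrt{d/|I_j|}\,\rceil$. In each coordinate of $I_j$, apply
$$k+\theta l+\eta u\ \longmapsto\ A_j(mk+l)+\eta u,\qquad k,l\in[m],\quad |u|\le\tfrac12,$$
again with linear interpolation and slope one outside. Leave the other coordinates unchanged. The slopes lie in $[1,O(\sqrt d/\theta)]$, so this takes $\frac12\log_\kappa d+O(\log L)$ blocks. The cells are now at integer points $a(s)$ with
$$|a(s)|^2=O\Big(d+\sum_j|I_j|A_j^2\Big)=O(dL).$$

Define
$$\|x\|_*=\max\Big\{\frac{\|x\|_1}{\sqrt d},\ \max_j\frac{\|x_{I_j}\|_1}{\sqrt{|I_j|}}\Big\}\le|x| .$$
Suppose $\|x-a(s)\|_*\le\rho\sqrt d$. Round the coordinates in $I_j$ to multiples of $A_j$, and the others to integers. This reveals $s$ with $O(\rho d)$ errors and each $b(s)_{I_j}$ with $O(\rho|I_j|)$ errors. By Lemma 9, $s$ is decodable within $\|\cdot\|_*$-distance $\Omega(\sqrt d/L)$ of $a(s)$.

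**Step 4: choosing target boxes.** At the cost of one flag bit, replace overlong encodings by raw storage. We may then assume $k:=\operatorname{len}(s)\le d\lceil\log_2m\rceil+1$. Form a word from the protected $2L$-bit representation of $k$, followed by the protected $\mathrm{Enc}(s)$. Its length is at most $k+3\delta d\le Bd$, where $B=\lceil\log_2m\rceil+1$.

Deal its bits cyclically to the $d$ coordinates as successive binary digits. This specifies a dyadic box in $[0,1]^d$, with sides at least $2^{-B}$ and centre $z(s)\in2^{-B-1}\mathbb Z^d$. Shrink it about its centre by the factor $1-\delta$, and call the result $C_s$. Then
$$\operatorname{vol}(C_s)\ge(1-\delta)^d\,2^{-k-3\delta d}.\tag{3}$$

Shrinking leaves a margin of at least $\mu=\delta2^{-B-1}$ at every face. A point within $\ell_1$-distance $\rho_1d$ of $C_s$ therefore displays the word with at most $B\rho_1d/\mu$ errors. For a small rational constant $\rho_1>0$, we can decode $k$, then $\mathrm{Enc}(s)$, and then $s$.

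**Step 5: moving the cells.** Split the coordinates into halves $J_1,J_2$, whose sizes differ by at most one. Write $a=(a_1,a_2)$ and $z=(z_1,z_2)$. Pack a protected copy of $s$ into a vector $e_i(s)\in\mathbb Z^{J_i}$ with bounded nonnegative entries, for $i=1,2$.

For any $y\in2^{-B-1}\mathbb Z^{J_i}$, we can recover $s$ within $\ell_1$-distance $\Omega(\theta d)$ of $y+\theta e_i(s)$. Indeed, round to multiples of $\theta$, reduce modulo $2^{-B-1}$, and correct the errors.

Move the cells along
$$(a_1,a_2)\to(a_1+\theta e_1,\,a_2)\to(a_1+\theta e_1,\,z_2+\theta e_2)\to(z_1,\,z_2+\theta e_2)\to(z_1,z_2),$$
using Lemma 8 with the following parameters.

| Move | $J$ | Norm | $r$ | $\bar v$ | Case |
|---|---|---|---|---|---|
| 1 | all | $\Vert\cdot\Vert_*$ | $\Theta(\sqrt d/L)$ | $O(\theta\sqrt d)$ | 1 |
| 2 | $J_1$ | $\Vert\cdot\Vert_1/\sqrt d$ | $\Theta(\theta\sqrt d)$ | $O(\sqrt{dL})$ | 2 |
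| 3 | $J_2$ | $\Vert\cdot\Vert_1/\sqrt d$ | $\Theta(\theta\sqrt d)$ | $O(\sqrt{dL})$ | 2 |
| 4 | all | $\Vert\cdot\Vert_1/\sqrt d$ | $\Theta(\sqrt d)$ | $O(\theta\sqrt d)$ | 1 |

Move 1 uses the decoder of Step 3. Move 4 uses that of Step 4, since $\|\theta e_2\|_1=o(d)$. In every case the cell radius is at most $\eta\sqrt d\le r$. The four moves take $O(\log L)$ blocks.

**Step 6: inflating the cells.** Let $\lambda_i(s)$ be the side lengths of $C_s$. Put $\xi=c/(1+2/\rho_1)$ and
$$\lambda_{i,t}=\min\{\lambda_i(s),\,\eta w'(1+\xi)^t\},\qquad \chi_s(x)=\Big(1-\frac{2\operatorname{dist}_{\ell_1}(x,C_s)}{\rho_1d}\Big)_+ .$$
In block $t$, let $g_s(x)_i$ be the number
$$(\lambda_{i,t}/\lambda_{i,t-1}-1)(x_i-z_i(s)),$$
clipped to the interval $[-\xi\chi_s(x),\xi\chi_s(x)]$.

The coefficient lies in $[0,\xi]$, and $\chi_s$ is $2/(\rho_1\sqrt d)$-Lipschitz. Hence $\operatorname{Lip}(g_s)\le\xi(1+2/\rho_1)=c$. For each $t$ the coefficient has $O(1)$ possible values, so a network can compute all clipped candidates and select the right one. Lemma 7 therefore applies.

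The clipping is inactive on $C_s$, so block $t$ enlarges the sides of the cell from $\lambda_{i,t-1}$ to $\lambda_{i,t}$. After $O(\log L)$ blocks, $s+Q$ has been mapped affinely onto $C_s$.

**Step 7: passing to the Gaussian.** All the $C_s$ lie in $[\mu,1-\mu]^d$. Approximate the Gaussian quantile function on $[\mu,1-\mu]$ by an increasing function $\psi$ with $O(1)$ rational linear pieces, so that $\gamma(\psi)\psi'\ge e^{-\delta}$ there. Extend it with slope one and apply it to each coordinate. This takes $O(1)$ blocks, and the total depth is $\beta\log_\kappa d+O(\log L)$.

**The loss.** On $s+Q$ we have $w^dq_F\ge e^{-\delta d}\operatorname{vol}(C_s)$. By (3), and allowing for the flag bit,
$$-\ln(w^dq_F)\le\operatorname{len}(s)\ln2+5\delta d\qquad\text{on }s+Q .$$
Recall that $\ell_F(s)=\mathbb E[-\ln(w^dq_F(s+U))]$. If $w<1$, then $w'=w$ and (2) follows.

If $w=1$, then $\Pr[U\notin Q]\le L^{-2}$. On the entire data cube, the output of Step 3 has norm $O(\sqrt{dL})$. Steps 5 and 6 displace any point by $O(\sqrt{dL})$, and Step 7 has linear growth. Thus $|F|^2=O(dL)$ there. The inverse of each step has a polynomially bounded Lipschitz constant, so $-\ln|\det J_F|\le O(dL)$. The event $U\notin Q$ therefore adds only $O(d/L)$ to the loss, which proves (2). ∎

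### A.4. The Lower Bound

Let $F$ be evaluated by a polynomial-size circuit, possibly with $G$-gates, and suppose $\operatorname{cond}(F)\le d^{\beta-\alpha}$. Put $f=\operatorname{Lip}(F^{-1})F$, so that
$$|x-x'|\le|f(x)-f(x')|\le d^{\beta-\alpha}|x-x'|.\tag{4}$$
All asymptotic estimates below are uniform in $F$, $G$ and the key.

Write $U=(U',U'')$ according to the two parts of $S_G$, and put $W=R+U'$. For $y\in\{0,1\}^{d'}$, let $X_y=(W,y+U'')$. From $y$, $R$ and polynomially many random digits of the noise, the circuit computes a dyadic vector $\hat Y_y$ with $|\hat Y_y-f(X_y)|\le2$.

Let $\tau=1/n$, let $V$ be independent and uniform on $[0,1)^d$, and define
$$Z_y=\lfloor\hat Y_y/\tau+V\rfloor\in\mathbb Z^d .$$
Only polynomially many digits of $V$ matter. Hence a polynomial-size circuit samples $Z_y$ exactly, given $y$. Note that $\tau\sqrt d\to\infty$.

For an integer random vector $Z$, put
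$$M(Z)=\mathbb E|Z|^2+\frac d{12},\qquad \Delta(Z)=\frac d2\ln\frac{2\pi e\,M(Z)}d-H(Z).$$
Adding independent uniform noise on $[-\frac12,\frac12]^d$ and using the Gaussian entropy bound shows that $\Delta(Z)\ge0$. By (4), all values of all the $Z_y$ lie in one set of polynomial diameter. Consequently,
$$|Z_y|^2\le\operatorname{poly}(d)\,M(Z_{y'})\qquad\text{always, for all }y,y'.\tag{5}$$

**Lemma 10 (Expansion Survives Erasing the Key).** *Let $\ell_k=\mathbb E[\ell_F(S_G)\mid\pi(R)=k]$. Then $\Delta(Z_{G(k)})\le\ell_k+o(d)$.*

**Proof.** In every group of $W$ whose parity disagrees with $k$, take the coordinate closest to $1/2$ and reflect it about $1/2$. On a single group, this reflection is a measure-preserving involution that exchanges the two parity classes. The resulting vector $W_k$ therefore has the law of $W$ given $\pi(R)=k$.

Always $|W-W_k|^2\le4n$. If $w=1$, the distances to $1/2$ are independent and uniform on $[0,1]$. The minimum of $l=d/n^2$ of them has second moment at most $2/l^2$, so $\mathbb E|W-W_k|^2\le8n^5/d^2$.

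Let $Y=f(W_k,G(k)+U'')$. Since $d^\alpha\ge n^4$, both values of $\beta$ give
$$\|\hat Y_{G(k)}-Y\|_{L^2}\le2+3n^{5/2}d^{1/2-\alpha}=o(\tau\sqrt d).\tag{6}$$

Convexity of KL bounds the divergence of $F(W_k,G(k)+U'')$ from $\gamma$ by $\ell_k$. Apply $t\ge1+\ln t$ to its second moment per coordinate. The resulting expression is invariant under scaling, so
$$\ell_k\ge\frac d2\ln\frac{2\pi e\,\mathbb E|Y|^2}d-h(Y),\tag{7}$$
where $h$ is differential entropy.

Put $Z=Z_{G(k)}$ and $Z'=\lfloor Y/\tau+V\rfloor$, with the same $V$. Then
$$H(Z')\ge h(Y/\tau+V)\ge h(Y)-d\ln\tau .$$
For real $t,t'$ we have $\mathbb E|\lfloor t+V_1\rfloor-\lfloor t'+V_1\rfloor|=|t-t'|$. Hence (6) gives $\mathbb E\|Z-Z'\|_1=o(d)$. For every $\lambda>0$, Gibbs' inequality yields
$$H(Z')-H(Z)\le H(Z'-Z)\le\lambda\,\mathbb E\|Z'-Z\|_1+d\ln\sum_{j\in\mathbb Z}e^{-\lambda|j|}.$$
Letting $\lambda\to\infty$ slowly shows that $H(Z)\ge h(Y)-d\ln\tau-o(d)$.

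Finally, apply the lower bound in (4) to two independent copies of $Y$. It gives $\mathbb E|Y|^2\ge w^2d'/12$. Since $\|\tau Z-Y\|_{L^2}=O(\tau\sqrt d)$, we obtain $\tau^2M(Z)=(1+o(1))\mathbb E|Y|^2$. Substituting both estimates into (7) proves the claim. ∎

**Lemma 11 (Few Strings Can Be Expanded).** *For fixed $\delta>0$ and large $d$, at most a fraction $1/d$ of the strings $y$ satisfy $\Delta(Z_y)\le(\ln2-\delta)d$.*

**Proof.** Suppose otherwise. By (5), the numbers $\ln M(Z_y)$ lie in an interval of length $O(\log d)$. Hence there is a set of at least $2^{d'}/d^2$ such strings on which $\ln M(Z_y)$ varies by at most $1/n$.

Draw $y$ uniformly from this set, and let $Z=Z_y$. Then $H(y)=d\ln2-o(d)$. Applying $\Delta\ge0$ to the mixture $Z$ gives
$$I(y;Z)=H(Z)-\mathbb E_yH(Z_y)\le\mathbb E_y\Delta(Z_y)+\frac d{2n}\le(\ln2-\delta+o(1))d .$$

On the other hand, (4) gives $|f^{-1}(\tau Z)-X_y|\le2\tau\sqrt d$. At most $4\tau d$ coordinates therefore have error at least $\sqrt\tau$. In expectation, only $O(\sqrt\tau\,d)$ noise coordinates lie within $\sqrt\tau$ of $\pm\frac12$. So rounding $f^{-1}(\tau Z)$ recovers $y$ with $o(d)$ expected errors.

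Coordinatewise Fano's inequality and concavity give $H(y\mid Z)=o(d)$. Thus $I(y;Z)=d\ln2-o(d)$, a contradiction. ∎

**Proof (Theorem 5).** Fix a small $\delta>0$. Call $F$ *successful* if it meets the size and conditioning bounds and $\mathbb E\,\ell_F(S_G)\le(\ln2-4\delta)d$. The key is uniform and $\ell_k\ge0$. By Markov's inequality, a successful flow satisfies
$$\Pr_k\big[\ell_k\le(\ln2-3\delta)d\big]\ge\delta.\tag{8}$$

*Part (i).* Let $G$ be the generator supplied by Assumption 4. Suppose a successful flow exists for infinitely many $n$. Consider any test that accepts $y$ when $\Delta(Z_y)\ge(\ln2-\delta)d$ and rejects when $\Delta(Z_y)\le(\ln2-2\delta)d$. By Lemma 11, it accepts a uniform string with probability at least $1-1/d$. By Lemma 10 and (8), it accepts $G(k)$ with probability at most $1-\delta$.

It remains to implement such a test. By (5) and Hoeffding's inequality, polynomially many samples estimate $M(Z_y)$ within a factor $1\pm1/n$, with failure probability below $2^{-d}$. We can thus hard-wire random bits that work for every $y$. The test then only has to compare $H(Z_y)$ with a computed threshold, with a gap of $\Omega(d)$, and accept if the entropy is small.

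One call to an entropy oracle does this, which contradicts the security of $G$ under (a).

For (b), consider the promise problem of deciding whether the output entropy of a given circuit is at least $t+1$ or at most $t-1$ bits. It has a statistical zero-knowledge proof (Goldreich et al., 1999), and so lies in $\mathsf{AM}\cap\mathsf{coAM}$ (Fortnow, 1987; Aiello & Håstad, 1991). Since $\mathsf{AM}\subseteq\mathsf{NP/poly}$, polynomial-size nondeterministic circuits accept the low-entropy instances and reject the high-entropy ones. This contradicts the security of $G$ under (b).

*Part (ii).* For each $G$, choose a successful flow if there is one, and the identity otherwise. Let $\mathcal C$ be the description of its circuit, which has $\operatorname{poly}(d)$ bits.

Independently of $G$, choose a uniform set $\mathcal K\subseteq\{0,1\}^n$ of size $2^{\lfloor n/2\rfloor}$ and a uniform $k\in\mathcal K$. Put $\mathcal V=(\mathcal C,\mathcal K,G|_{\mathcal K^c})$. Given $\mathcal K$ and $G|_{\mathcal K^c}$, the values of $G$ on $\mathcal K$ are independent and uniform. Their mutual informations with $\mathcal C$ therefore sum to at most $H(\mathcal C)$, and
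$$I(G(k);\mathcal V)\le H(\mathcal C)/|\mathcal K|=o(1).$$
By Pinsker's inequality, $(\mathcal V,G(k))$ is within total variation $o(1)$ of $(\mathcal V,y)$, where $y$ is uniform and independent of everything else.

The pair $(\mathcal V,y)$ determines the probability $e$ that the sampler of $Z_y$ queries $G$ inside $\mathcal K$. When $e<1$, it also determines the law of $Z_y^\circ$, the output conditioned on making no such query. Call the pair *typical* if
$$e\le2^{-n/4}\qquad\text{and}\qquad\Delta(Z_y^\circ)\ge(\ln2-2\delta)d .$$
Whenever $e\le2^{-n/4}$, we have $|\Delta(Z_y^\circ)-\Delta(Z_y)|=o(1)$. This follows from (5), from the bound $2^{\operatorname{poly}(d)}$ on the number of values of $Z_y$, and from $d=n^\nu$.

For independent $y$, the set $\mathcal K$ is independent of the sampler's queries, so $\mathbb E\,e\le\operatorname{poly}(d)2^{-n/2}$. By Markov's inequality and Lemma 11, $(\mathcal V,y)$ is typical with probability $1-o(1)$. The same then holds for $(\mathcal V,G(k))$.

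Lemma 10 now gives $\ell_k>(\ln2-3\delta)d$ with probability $1-o(1)$ over the independent pair $(G,k)$. By (8), the probability that $G$ admits a successful flow is $o(1)$. Taking $4\delta\le\epsilon$ completes the proof. ∎
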